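# Optimal Black-Box Bayesian Inference via Anchored Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling is known to make Bayesian inference cheap when the posterior concentrates near one known point. We determine what it can achieve for non-log-concave posteriors that stay spread out as the data grow. Suppose that each of $N$ log-likelihoods on $\mathbb R^d$ is $\beta$-Hölder and can only be evaluated pointwise. From a warm start, the *Anchored Particle Sampler* (APS) reproduces the trajectory of a full-data Markov chain, to any prescribed total variation error, with $d^{O(\beta)}N^{1/\beta}$ likelihood evaluations per iteration. If the posterior has Poincaré constant $C_P\ge1$, APS computes posterior integrals to accuracy $\varepsilon$ with
$$d^{O(\beta)}\,C_P\,N^{1+1/\beta}\,\varepsilon^{-2}$$
evaluations, up to logarithms. We prove that no algorithm improves the dependence on $N$, $C_P$ or $\varepsilon$ by more than logarithmic factors, and that the exponent of $d$ must grow linearly in $\beta$.

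## 1 Introduction

Given a prior $p(\theta)$ on $\mathbb R^d$ and data $x_1,\dots,x_N$, Bayesian inference asks for samples from, or integrals against, the posterior $q^*(\theta)\propto p(\theta)\prod_{n}p(x_n|\theta)$. When $N$ is large, the natural measure of cost is the number of evaluations of a single term $\ell_n(\theta)=\log p(x_n|\theta)$.

Dai, He, Dai and Song [1] sought an algorithm that is provable, uses only likelihood values, and avoids a scan of the data at every iteration. They proposed Particle Mirror Descent (PMD), studied it on Hölder classes, and asked whether its overall complexity is optimal. Their bounds involve the size of a stochastic gradient, which is of order $N$. The bounds therefore become informative only after about $N^2$ iterations, and the number of particles can be exponential in $d$.

Markov chain methods also meet a quadratic cost. A local chain takes steps of length $N^{-1/2}$, so it needs $N$ steps to diffuse a unit distance. Taylor expansions around a mode make these steps cheap [3, 4, 5], but only while the chain stays near that mode. In overparametrized and non-identifiable models, the posterior can instead spread along a curved set of macroscopic size. For example, when the optima form a connected manifold, the Poincaré constant can remain of order one [15]. For such posteriors we know of no guarantee, polynomial in $d$, that costs less than $N^{3/2}$.

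In this paper we show that the exact exponent of $N$ is $1+1/\beta$. The algorithm places a few particles around the current state, computes their log-likelihoods in one scan, and interpolates. Within distance $r$, each $\ell_n$ differs from its interpolant by about $r^\beta$. Mini-batches can absorb this difference as long as $\sqrt N r^\beta\lesssim1$. A reversible chain needs diffusion time $r^2$ to move that far, whatever the posterior looks like. Hence $N^{1/\beta}$ scans suffice per unit of time. The resulting method has the following properties.

**Black-box access.** APS uses only values of the likelihood and the prior. Its working memory does not grow with $N$.

**Generality.** The cost per iteration requires no log-concavity, identifiability, posterior concentration or mixing assumption. The data are arbitrary.

**Scalability.** For analytic likelihoods in dimension $N^{o(1)}$, an iteration costs $N^{o(1)}$ evaluations.

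**Optimality.** The lower bound holds for all adaptive randomized algorithms, even those that use gradients.

We first describe the chain to be simulated, then the algorithm and its guarantees. Proofs are in the appendix. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $TV$ for total variation distance. Arithmetic is exact.

## 2 Proximal View of Bayesian Inference

Let $V=-\log p-\sum_n\ell_n$, so that $q^*\propto e^{-V}$. Fix a real $\beta\ge2$ and put $k=\lceil\beta\rceil-1$. We assume:

- **(A1)** $\nabla V$ is $\Lambda$-Lipschitz.
- **(A2)** Each $\ell_n$ is $k$ times differentiable. Its Taylor polynomial $T_a\ell_n$ of degree $k$ at $a$ satisfies $|\nabla\ell_n(\theta)-\nabla T_a\ell_n(\theta)|\le L|\theta-a|^{\beta-1}$ for all $a,\theta$.
- **(A3)** We can draw from a density $q_0$ with $\int q_0^2/q^*\le W$.

We call $\Lambda\asymp N$, $L\asymp1$ the *standard scaling*. Set
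$$\kappa=(NL^2)^{1/\beta},\qquad r=\kappa^{-1/2},\qquad m=\binom{d+k}{k}\le(d+1)^k .$$
Increasing $\Lambda$ if necessary, we assume $\Lambda\ge\kappa$.

### 2.1 Exact Proximal Chain

The proximal sampler [9] with stepsize $h$ alternates the two draws
$$y_t\sim\mathcal N(\theta_t,hI),\qquad \theta_{t+1}\sim q^*(\theta\,|\,y_t)\propto e^{-V(\theta)-|\theta-y_t|^2/(2h)}. \tag{1}$$
We say that $q^*$ has Poincaré constant $C_P$ if $\mathrm{Var}_{q^*}g\le C_P\,\mathbb E_{q^*}|\nabla g|^2$ for all smooth $g$. In that case, Chen, Chewi, Salim and Wibisono [10] proved that the law $q_t$ of $\theta_t$ satisfies
$$\chi^2(q_t\|q^*)\le(1+h/C_P)^{-2t}\,\chi^2(q_0\|q^*). \tag{2}$$

We will also need to know that the chain does not move too fast. This holds for every posterior.

**Lemma 1.** *Let $\theta_0\sim q^*$. Then $y_t-\theta_{t+1}\sim\mathcal N(0,hI)$, and for $s<t$ the displacement $\theta_t-\theta_s$ is a difference of two $\mathcal N(0,(t-s)hI)$ vectors.*

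This is a discrete form of the forward–backward decomposition of Lyons and Zheng [13].

### 2.2 Error Tolerant Simulation

Our implementation of (1) depends on the past and is accurate only on typical trajectories. The following standard fact shows that this is enough.

**Lemma 2.** *Let two processes have the same initial law and history-dependent transition kernels $P_t$ and $\tilde P_t$. The $TV$ distance between their path laws is at most $\sum_t\mathbb E\,TV(P_t,\tilde P_t)$, where the history is drawn from the first process.*

## 3 Anchored Particle Sampler

Given an accuracy parameter $D\ge d$, we set the stepsize, the epoch length and the batch size to
$$h=\frac1{400\Lambda D^2},\qquad \tau=\Big\lceil\frac{\Lambda D}{\kappa}\Big\rceil,\qquad b=\Big\lceil\frac{2N\kappa}{\Lambda}\Big\rceil .$$

### 3.1 Likelihood Approximation Using Weighted Particles

For $\alpha\in\mathbb N^d$ with $\sum_i\alpha_i\le k$, define
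$$w_\alpha(z)=\prod_{i=0}^d\binom{kz_i}{\alpha_i},\qquad \alpha_0=k-\sum_{i\ge1}\alpha_i,\quad z_0=1-\sum_{i\ge1}z_i .$$
These are the $m$ Lagrange polynomials of degree $k$ for the nodes $\alpha/k$. Let $A_0$ be $k$ times the sum of the absolute values of all their monomial coefficients, or any larger number. Put $\rho=rA_0^{-1/(\beta-k)}$.

Given an *anchor* $a$, we place particles at $a+\rho\alpha/k$ and write
$$I_a\ell(\theta)=\sum_\alpha w_\alpha\Big(\frac{\theta-a}{\rho}\Big)\,\ell\Big(a+\frac{\rho\alpha}k\Big),\qquad R_n=\ell_n-I_a\ell_n .$$
One scan of the data gives the total log-likelihood at each particle, and hence the polynomial $S=\sum_nI_a\ell_n$.

**Lemma 3.** *If $|\theta-a|\le r$, then $|\nabla R_n(\theta)|\le2Lr^{\beta-1}$.*

### 3.2 Proximal Step Using Mini-Batches

With $n_1,\dots,n_b$ independent and uniform on $\{1,\dots,N\}$, an unbiased estimate of $V(\theta)-V(\theta')$ is
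$$\hat\Delta=\log\frac{p(\theta')}{p(\theta)}+S(\theta')-S(\theta)+\frac Nb\sum_{i=1}^b\big(R_{n_i}(\theta')-R_{n_i}(\theta)\big). \tag{3}$$
It costs $b(m+2)$ likelihood evaluations. The procedure $\mathrm{Step}(a,\theta,y)$ repeats the following trial until it accepts.

1. Draw $\theta'\sim\mathcal N(y,hI)$. Reject if $|\theta'-y|>2\sqrt{hD}$.
2. Draw $J\sim\mathrm{Poisson}(2)$. Compute $J$ independent copies of (3) and clip them to $[-1,1]$, obtaining $\bar\Delta_1,\dots,\bar\Delta_J$.
3. Accept $\theta'$ with probability $\prod_{i\le J}(1+\bar\Delta_i)/2$.

Call $(a,\theta,y)$ *typical* if
$$|\nabla V(\theta)|\le2\sqrt{\Lambda D},\qquad |y-\theta|\le2\sqrt{hD},\qquad |\theta-a|\le r/2 .$$

**Lemma 4.** *On a typical input, the output of $\mathrm{Step}$ is within $2e^{-D}$ in $TV$ of $q^*(\cdot|y)$ conditioned on the ball of radius $2\sqrt{hD}$ around $y$.*

### 3.3 Overall Algorithm

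> **Algorithm 1: Anchored Particle Sampler**
>
> Draw $\theta_0\sim q_0$. For $t=0,\dots,T-1$:
> 1. If $\tau$ divides $t$, set $a\leftarrow\theta_t$ and recompute $S$ by one scan of the data.
> 2. Draw $y_t\sim\mathcal N(\theta_t,hI)$.
> 3. Set $\theta_{t+1}\leftarrow\mathrm{Step}(a,\theta_t,y_t)$.

The algorithm stores $O(m+d)$ numbers. It performs $O(\beta d)$ arithmetic operations per likelihood evaluation, so the bounds below also control its running time.

## 4 Theoretical Guarantees

We show that APS (i) simulates the exact chain cheaply, (ii) inherits its convergence, and (iii) has optimal overall complexity.

### 4.1 Cost per Iteration of APS

**Theorem 1 (Simulation).** *Assume (A1)–(A3). Let $\delta\in(0,1)$ and $D\ge d+\log(25T^2W/\delta^2)$. The law of the whole trajectory $(\theta_0,\dots,\theta_T)$ of APS is within $\delta$ in $TV$ of that of the exact chain (1) started from $q_0$. The expected number of likelihood evaluations is at most*
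$$mN+65\,mT\,(1+N\kappa/\Lambda).$$

**Remark.** In the standard scaling, an iteration costs $O(mN^{1/\beta})$ evaluations after the first scan. No mixing assumption is made, so the theorem also applies to multimodal posteriors.

Suppose that (A2) holds for every integer $\beta$ with $L\le L_0^\beta$. By Cauchy's estimates, this is the case when the $\nabla\ell_n$ are bounded and holomorphic on a fixed complex tube around $\mathbb R^d$. Choosing $\beta=\lfloor\sqrt{\log N/\log(d+1)}\rfloor+2$ then gives a cost per iteration of
$$O\big(d\,e^{2\sqrt{\log N\,\log(d+1)}}\big).$$

### 4.2 Weak and Strong Convergence of APS

**Theorem 2 (Integral approximation and sampling).** *Assume (A1)–(A3), and let $q^*$ have Poincaré constant $C_P$. For $\varepsilon\in(0,1/2)$ and a large absolute constant $C_0$, put*
$$D=C_0\Big(d+\log\frac{W\Lambda C_P}{\varepsilon}\Big),\qquad B=C_PD^2\big(\Lambda+L^{2/\beta}N^{1+1/\beta}\big).$$

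*(a) For any $f$ with $|f|\le1$, an average along the trajectory is within $\varepsilon$ of $\int fq^*$ with probability at least $3/4$. The expected cost is $O\big(mN+mB(\varepsilon^{-2}+\log W)\big)$ evaluations.*

*(b) APS returns a sample whose law is within $\varepsilon$ of $q^*$ in $TV$. The expected cost is $O\big(mN+mB\log(W/\varepsilon)\big)$ evaluations.*

**Remark.** Only $\log W$ enters these bounds, so an approximate mode provides a sufficient start. If $V(\bar\theta)\le\inf V+E$, then $q_0=\mathcal N(\bar\theta,I/(2\Lambda))$ satisfies (A3) with $W=2e^{2E}(4e\Lambda C_P)^{d/2}$. See Appendix C.

### 4.3 Optimality of APS

**Theorem 3 (Lower bound).** *Fix $\beta\ge2$ and $A\ge0$. There are positive constants $c,\varepsilon_0,N_0,W_0,d_*$, depending only on $\beta$ and $A$, with the following property. Let*
$$N\ge N_0,\qquad d_*\le d\le N^{1/(2\beta^2)},\qquad 1\le C_P\le N^A,\qquad \varepsilon_0N^{-A}\le\varepsilon\le\varepsilon_0 .$$
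*Then there exist a prior $p$ on $\mathbb R^d$ and an indicator function $f$ for which the following holds.*

*Call a dataset admissible if $q^*$ has Poincaré constant $C_P$ and (A1)–(A3) hold with $\Lambda=2N$, $L=1$, $q_0=p$, $W=W_0$. Suppose that a randomized adaptive algorithm estimates $\int fq^*$ within $\varepsilon$, with probability at least $3/4$, on every admissible dataset. Then on some admissible dataset its expected number of likelihood evaluations is at least*
$$c\;d^{\max(0,\;\beta/8-2)}\;\frac{C_P\,N^{1+1/\beta}}{\varepsilon^2\log^5N}.$$
*This holds even if $p$ and $f$ are known and every evaluation also returns $\nabla\ell_n$.*

*Without the factor in $d$, the bound holds in dimension $3+\lceil6A\beta\rceil$ with a Gaussian prior, even if evaluations return derivatives of all orders.*

**Remark.** Theorems 2(a) and 3 agree simultaneously in $N$, $C_P$ and $\varepsilon$, up to logarithms. They place the exponent of $d$ between $\beta/8-2$ and $\beta+2$.

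Since $O(\varepsilon^{-2})$ independent samples determine the integral, Theorem 3 also applies to sampling. Taking $\varepsilon=\varepsilon_0$ shows that Theorem 2(b) is optimal in the same sense at $TV$ error $\varepsilon_0/2$. Smaller $\varepsilon$ shows that the cost cannot be amortized over polynomially many samples. For $\beta=2$, the exponent $3/2$ is optimal already in dimension three.

**Open question.** We do not determine the exact exponent of $d$. Our proof that it grows with $\beta$ uses a specially designed prior, and we do not know whether a Gaussian prior would suffice. We also leave open the cost of finding a warm start.

## 5 Related Work

Table 1 lists the cost of one sample in the standard scaling with $C_P\asymp1$. It hides logarithms and powers of $d$.

| Method | Evaluations | Condition on the posterior |
|---|---|---|
| Full-data proximal sampler [10] | $N^2$ | Poincaré, warm start |
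| Mini-batch proximal sampler [11] | $N^2$ | strongly log-concave |
| Refreshed gradient control variates [9] | $N^{3/2}$ | strongly log-concave |
| APS (Theorem 2) | $N^{1+1/\beta}$ | Poincaré, warm start |
| Any algorithm (Theorem 3) | at least $N^{1+1/\beta}$ | Poincaré, warm start |

*Table 1: Likelihood evaluations per sample.*

For log-concave posteriors, geometric random walks [21] already cost $N\,\mathrm{poly}(d,\log N)$. Theorem 3 shows that a Poincaré inequality alone does not allow this.

**Relation to PMD.** We take from [1] the value-only access, the Hölder scale, and the question of optimal overall complexity. We answer that question for integration and sampling under a Poincaré inequality. PMD also outputs a density estimator, which APS does not. Its particles represent the posterior, while ours represent the log-likelihood locally.

**Relation to control variates.** Taylor control variates at a fixed point are used in [3, 4, 5]. Bardenet, Doucet and Holmes [3] also proposed recentring them periodically, which is the closest precursor of APS. Refreshed first-order control variates for stochastic gradient Langevin dynamics [2] and related chains are analysed in [8, 9, 22]. The Poisson product in Section 3.2 is classical [14], and the use of such estimators inside a proximal step follows [11, 12]. What is new in the upper bound is the guarantee for every order of smoothness, without any condition on the shape of the posterior.

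**Relation to lower bounds.** Limits of subsampling are proved for restricted classes of chains in [6, 7], and for noisy gradient oracles in [17]. Query bounds for a single potential appear in [16] without isoperimetry, and in [18] under functional inequalities. Hiding bumps is a standard device, used for instance in [16]. The density of our bumps is the critical scaling from homogenization [20]. The covariance step in Appendix D.4 follows an idea of O'Donnell and Servedio [19].

## 6 Conclusion

For smooth models with a Poincaré inequality and a warm start, black-box posterior integration costs $C_PN^{1+1/\beta}\varepsilon^{-2}$ likelihood evaluations, up to logarithms and a polynomial in $d$. Subsampling therefore gives large savings even when the posterior does not concentrate. Each additional order of smoothness lowers the exponent of $N$, and the degree of the polynomial in $d$ must grow in return.

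# Appendix

## A Properties of the Exact Chain

*Proof of Lemma 1.* The chain (1) is a two-block Gibbs sampler. In stationarity, the sequence $(\theta_0,y_0,\theta_1,\dots,y_{T-1},\theta_T)$ therefore has the same law as its reversal. The vectors $y_i-\theta_i$ are i.i.d. $\mathcal N(0,hI)$, and by reversal so are the vectors $y_i-\theta_{i+1}$. Finally,
$$\theta_t-\theta_s=\sum_{i=s}^{t-1}(y_i-\theta_i)-\sum_{i=s}^{t-1}(y_i-\theta_{i+1}).\qquad\blacksquare$$

*Proof of Lemma 2.* Couple the two transitions maximally as long as the histories agree. The probability that the first disagreement occurs at step $t$ is at most $\mathbb E\,TV(P_t,\tilde P_t)$. ∎

We also use a tail bound. Suppose that a random vector $G\in\mathbb R^d$ satisfies $\mathbb Ee^{\langle z,G\rangle}\le e^{\sigma^2|z|^2/2}$ for all $z$. Averaging over $z\sim\mathcal N(0,I/(2\sigma^2))$ gives $\mathbb Ee^{|G|^2/(4\sigma^2)}\le2^{d/2}$. Hence
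$$\Pr\big(|G|>2\sigma\sqrt D\big)\le\eta:=e^{d-D}. \tag{4}$$
This applies to $G=\nabla V(\theta)$ under $q^*$, with $\sigma^2=\Lambda$. To see this, integrate over $\theta$ the inequality
$$e^{-V(\theta-z)}\ge e^{-V(\theta)+\langle z,\nabla V(\theta)\rangle-\Lambda|z|^2/2}.$$

## B Error Bound of One Step

*Proof of Lemma 3.* Let $g=\ell_n-T_a\ell_n$. The operator $I_a$ reproduces polynomials of degree $k$, so $R_n=g-I_ag$. By (A2), $|\nabla g(\theta)|\le Lr^{\beta-1}$, and $|g|\le L\rho^\beta$ at every particle.

Since $r/\rho\ge1$, we have $\sum_\alpha|\nabla w_\alpha(z)|\le A_0(r/\rho)^{k-1}$ for $|z|\le r/\rho$. Therefore
$$|\nabla I_ag(\theta)|\le LA_0\rho^{\beta-k}r^{k-1}=Lr^{\beta-1}.\qquad\blacksquare$$

*Proof of Lemma 4.* Let $\theta'$ lie in the ball, and put $\Delta=V(\theta)-V(\theta')$. Then $|\theta'-\theta|\le4\sqrt{hD}\le r/5$, and
$$|\Delta|\le8D\sqrt{\Lambda h}+8\Lambda hD\le\tfrac12 .$$
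The segment from $\theta$ to $\theta'$ lies within distance $r$ of $a$. By Lemma 3,
$$N|R_n(\theta')-R_n(\theta)|\le\sigma:=8NLr^{\beta-1}\sqrt{hD}.$$
Since $NL^2r^{2\beta}=1$, we have $\sigma^2=64N\kappa hD$, and thus $b/(2\sigma^2)\ge4D$. By Hoeffding's inequality, the bias caused by clipping satisfies
$$|\mathbb E\bar\Delta-\Delta|\le\int_{1/2}^\infty2e^{-4Du^2}\,du\le e^{-D}.$$
Given $\theta'$, the acceptance probability is
$$\mathbb E\big[\big((1+\mathbb E\bar\Delta)/2\big)^J\big]=e^{\mathbb E\bar\Delta-1}.$$
The density of the output is therefore at least $\exp(-2e^{-D})$ times the target density. This gives the claim. ∎

## C Convergence Analysis

*Proof of Theorem 1.* First run the exact chain from $q^*$, with anchors chosen as in Algorithm 1. Since $\tau\le2\Lambda D/\kappa$, we have $4\sqrt{\tau hD}\le r/2$. By Lemma 1 and (4), the triple at step $t$ is atypical with probability at most $4\eta$. Likewise, $|\theta_{t+1}-y_t|>2\sqrt{hD}$ with probability at most $\eta$.

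By Cauchy–Schwarz, an event of probability $x$ for the stationary chain has probability at most $\sqrt{Wx}$ for the chain started from $q_0$. Lemmas 2 and 4 now bound the distance between the path laws by
$$T\big(3\sqrt{W\eta}+2\eta\big)\le5T\sqrt{W\eta}\le\delta .$$

For the cost, note that on every input a trial succeeds with probability at least $(1-\eta)e^{-2}$, and $\eta\le1/25$. By Wald's identity, a step computes at most $16$ copies of (3) in expectation. Each costs $b(m+2)\le2bm$ evaluations. The scans cost
$$mN\lceil T/\tau\rceil\le mN+mTN\kappa/\Lambda .$$
Adding the two contributions proves the bound. ∎

*Proof of Theorem 2.* Integration by parts shows that the covariance under $q^*$ of the first coordinate of $\theta$ with $\partial_1V$ equals $1$. Their variances are at most $C_P$ and $\Lambda$, so $\Lambda C_P\ge1$. Hence $\gamma=h/(C_P+h)$ satisfies $1/\gamma=O(\Lambda C_PD^2)$.

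For (b), inequality (2) shows that the exact chain is within $\varepsilon/2$ of $q^*$ after $T=O(\gamma^{-1}\log(W/\varepsilon))$ steps. Apply Theorem 1 with $\delta=\varepsilon/2$.

For (a), discard $O(\gamma^{-1}\log(2W))$ steps to reach distance $1/20$. Apply (2) to densities $(1+g)q^*$ with $g$ small, bounded and centred. It follows that the transition operator has norm at most $1-\gamma$ on centred functions in $L_2(q^*)$. A stationary average over $T_1$ steps therefore has variance at most $2/(\gamma T_1)$. Take $T_1=\lceil20/(\gamma\varepsilon^2)\rceil$, use Chebyshev's inequality, and apply Theorem 1 with $\delta=1/20$.

In both cases $T=O(\Lambda C_PD^3\varepsilon^{-2})$. The condition on $D$ in Theorem 1 thus holds when $C_0$ is large. ∎

*Proof of the remark after Theorem 2.* Smoothness gives $|\nabla V(\bar\theta)|^2\le2\Lambda E$, and hence
$$V(\theta)\le\inf V+2E+\Lambda|\theta-\bar\theta|^2 .$$
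At least half of the posterior mass lies in a ball of radius $\sqrt{2dC_P}$, whose volume is at most $(4\pi eC_P)^{d/2}$. So $\int e^{\inf V-V}\le2(4\pi eC_P)^{d/2}$. Together these give $q_0/q^*\le2e^{2E}(4e\Lambda C_P)^{d/2}$. ∎

## D Lower Bound

We hide many narrow peaks at a density just high enough to preserve the Poincaré inequality. The location of a peak is recorded only in a sum over all the data. Random polynomials that vanish on the skeleton of the prior prevent one evaluation from testing many locations at once.

Symbols introduced in this section are local to it. Constants depend only on $\beta$ and $A$, and $N$ is large. *Negligible* means smaller than every fixed power of $1/N$.

### D.1 Construction

**Parameters.** Let $d_0=3+\lceil6A\beta\rceil$. Let $j=\lfloor\beta/4\rfloor$ if $\beta>16$, and $j=0$ otherwise. Put $d_*=d_0+j$ and write $\theta=(u,v)\in\mathbb R^{d_0}\times\mathbb R^{d-d_0}$. For the last claim of the theorem, take $j=0$ and $d=d_0$, so that $v$ is absent.

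A *position* is a set $I$ of $j$ coordinates of $v$. There are $K=\binom{d-d_0}{j}$ positions. Define $\psi(v)\in\mathbb R^K$ by $\psi_I(v)=\prod_{i\in I}v_i$, and let $e_I$ be the indicator vector of $I$. Then $|\psi(v)|\le|v|^j$, and $\psi(te_I)$ is $t^j$ times the $I$-th basis vector.

For large constants $C_1,C_2$, let $r$ be the smallest and $\sigma$ the largest integer power of two such that
$$r^\beta\ge C_1K^{j+5/2}N^{-1/2}\log^3N,\qquad C_2\,\sigma^2\log^2N\le C_P .$$
Set
$$\varrho=\frac r\sigma,\qquad w=\frac r{\sqrt{(j+1)K}},\qquad \omega^2=\frac r{\sqrt N},\qquad s=\frac{\sqrt{N/K}}{\log N},\qquad \Gamma=\sqrt N\,r^\beta .$$
If $j=0$, then $\Gamma=O(\log^3N)$, $d\le N^{1/8}$ and $r\ge N^{-1/4}$. If $j>0$, then $j(j+5/2)\le\beta^2/8$, so $\Gamma\le N^{1/15}$, $d\le N^{1/512}$ and $r\ge N^{-1/32}$. In both cases,
$$N^{-O(1)}\le\varrho\le N^{-1/(3\beta)},\qquad d\,\Gamma^2\omega^2/r^2=o(1). \tag{5}$$

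**Prior.** Let $\mu$ be the law of $wte_I$, with $t$ uniform on $[0,1]$ and $I$ uniform. Its support is a star of $K$ segments, each of length at most $r/\sqrt K$. With $\gamma=\mathcal N(0,\sigma^2I)$ on $\mathbb R^{d_0}$, the prior is
$$p=\gamma\otimes\big(\mu*\mathcal N(0,\omega^2I)\big).$$
Define $H>0$ by $\int e^{H\psi_I(v/w)^2}\mu(dv)=\varrho^{-2}$. Since $\int_0^1e^{Ht^{2j}}dt\ge e^{H-1}/(1+2jH)$, we have
$$H=O(\log N),\qquad e^H=O(K\varrho^{-2}\log N). \tag{6}$$

**Data.** Divide $[0,\sigma]^{d_0}$ into $\varrho^{-d_0}$ cubic cells of side $r$. For each cell $c$, let $\varphi_c$ be a translated and rescaled copy of a fixed smooth bump. It takes values in $[0,1]$, is supported in the interior of $c$, and equals $1$ on the central subcube of side $r/2$.

Fix $\lambda\in[\varrho^2,2\varrho^2]$. Independently, each cell has type $0$ with probability $1-\lambda$, and type $I$ with probability $\lambda/K$ for each position $I$. A cell of nonzero type is called *active*.

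Each cell carries $K\times K$ matrices $X_{1,c},\dots,X_{N,c}$, generated as follows.

- The off-diagonal entries are independent $\mathcal N(0,K^2)$ variables.
- Independently for each $I$, the $N$ entries at $(I,I)$ form a standard Gaussian vector projected onto the hyperplane of zero sum.
- If the cell has type $I$, then $s/N$ is added to every entry at $(I,I)$.

Let $\chi$ be a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\ell_n(u,v)=\frac Hs\sum_c\varphi_c(u)\,\chi\Big(\frac{|v|^2}{r^2}\Big)\,\psi(v/w)^{\top}X_{n,c}\,\psi(v/w),\qquad U=\sum_n\ell_n .$$
When $v$ lies on the star, the off-diagonal entries do not contribute. There,
$$U(u,v)=H\varphi_c(u)\,\psi_I(v/w)^2\ \text{ if $u$ lies in a cell $c$ of type $I$},\qquad U(u,v)=0\ \text{ otherwise}. \tag{7}$$
Finally, let $f$ be the indicator of $\{u\in[0,\sigma]^{d_0}\}$.

### D.2 Admissibility

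Call a cell *good* if all entries of its matrices are at most $K\log N$ in absolute value, and all entries of their sum are at most $K\sqrt N\log N$. Whatever the types, all cells are good except with negligible probability.

**Smoothness.** The map $\psi$ is homogeneous of degree $j$ with $|\psi(v)|\le|v|^j$. By polarization, its derivatives on $\{|v|\le2\}$ have operator norm $O(1)$, uniformly in $d$. On a good cell $\|X_{n,c}\|\le K^2\log N$. Moreover $(r/w)^{2j}=O(K^j)$ and $H/s=O(\sqrt{K/N}\log^2N)$. Hence, for large $C_1$, over good cells,
$$\|\nabla^i\ell_n\|\le\tfrac12r^{\beta-i},\qquad \|\nabla^iU\|\le\Gamma r^{-i}\qquad(0\le i\le\lceil\beta\rceil). \tag{8}$$
If all cells are good, the cases $i=k$ and $i=k+1$ give (A2) with $L=1$. Also $|\ell_n|\le1$, so $\ell_n-1$ is the log-likelihood of a success in a binary regression.

The Hessian of $-\log p$ in $v$ is $\omega^{-2}I-\omega^{-4}\Sigma$, where $\Sigma$ is the covariance of a distribution on the star. Its norm is at most $\max(\omega^{-2},r^2\omega^{-4})\le N$. The Hessian in $u$ has norm $\sigma^{-2}\le N$. With (8), this gives (A1) with $\Lambda=2N$.

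Let $\zeta$ be a standard Gaussian vector in the $v$-coordinates. By (5) and (8), over good cells,
$$\tfrac12\le\mathbb E\,e^{\pm(U(x+\omega\zeta)-U(x))}\le2,\qquad \omega^2\|\nabla^2U\|\le\tfrac12 . \tag{9}$$

**Lemma 5.** *With probability $1-o(1)$, the posterior has Poincaré constant $O(\sigma^2\log^2N)$. This is at most $C_P$ when $C_2$ is large.*

*Proof.* Group the cells into equal cubic boxes, each containing $\Theta(\varrho^{-2})$ cells. A box has $O(1)$ active cells in expectation. Except with negligible probability, all cells are good and every box has at most $\log N$ active cells. Assume this.

*Step 1: the measure on the star.* Consider $\nu\propto e^U(\gamma\otimes\mu)$. Let $g$ be smooth and centred under $\gamma\otimes\mu$. Put $G(u)=\int g\,d\mu$ and $\mathcal E=\int|\nabla g|^2d\gamma\,d\mu$.

Comparing $g(u,v)$ with $g(u,0)$ along each segment gives $\int(g-G)^2d\gamma\,d\mu\le r^2\mathcal E/K$. The Gaussian Poincaré inequality gives $\int G^2d\gamma\le\sigma^2\mathcal E$. By (7),
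$$\int g^2e^U d\gamma\,d\mu\le\int g^2d\gamma\,d\mu+2e^H\!\int(g-G)^2d\gamma\,d\mu+\frac{2e^H}K\sum_{c\text{ active}}\int_cG^2d\gamma .$$
By (6), the first two terms are $O(\sigma^2\log N)\,\mathcal E$.

For the third, let $\mathsf B$ be the box containing $c$, and let $G_{\mathsf B}$ be the Lebesgue average of $G$ on $\mathsf B$. The Sobolev–Poincaré inequality on a cube states that
$$\|G-G_{\mathsf B}\|_{L_{2d_0/(d_0-2)}(\mathsf B)}\le C\|\nabla G\|_{L_2(\mathsf B)},$$
with $C$ depending only on $d_0$. By Hölder's inequality, $\int_c(G-G_{\mathsf B})^2du\le C^2r^2\int_{\mathsf B}|\nabla G|^2du$. Therefore
$$\varrho^{-2}\int_cG^2du=O(1)\int_{\mathsf B}\big(\sigma^2|\nabla G|^2+G^2\big)du .$$
The density of $\gamma$ varies by a constant factor on $[0,\sigma]^{d_0}$. Summing over active cells bounds the third term by $O(\sigma^2\log^2N)\,\mathcal E$.

Since $U\ge0$ on the star, $\mathcal E\le\int|\nabla g|^2e^Ud\gamma\,d\mu$. Hence $\nu$ has Poincaré constant $O(\sigma^2\log^2N)$.

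*Step 2: smoothing.* The posterior is the law of $x+\omega\zeta$, where $(x,\zeta)$ has density proportional to $e^{U(x+\omega\zeta)}$ with respect to $(\gamma\otimes\mu)\otimes\mathcal N(0,I)$. By (9), the marginal of $x$ is within a factor $4$ of $\nu$, so it obeys the same Poincaré bound. Also by (9), the law of $\zeta$ given $x$ is $\frac12$-strongly log-concave, so it has Poincaré constant $2$.

For a smooth $g$, let $\bar g(x)=\mathbb E[g(x+\omega\zeta)\mid x]$. Then
$$\nabla\bar g=\mathbb E[\nabla g\mid x]+\mathrm{Cov}(g,\nabla U\mid x).$$
The covariance has norm at most $2\omega^2\sup\|\nabla^2U\|\,\mathbb E[|\nabla g|^2\mid x]^{1/2}$. Thus $|\nabla\bar g|^2\le4\,\mathbb E[|\nabla g|^2\mid x]$. It follows that
$$\mathrm{Var}\,g=\mathbb E\,\mathrm{Var}(g\mid x)+\mathrm{Var}\,\bar g\le\big(2\omega^2+O(\sigma^2\log^2N)\big)\,\mathbb E|\nabla g|^2 .$$
As $\omega\le\sigma$, the lemma follows. ∎

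**Lemma 6.** *There is a constant $C_3$ with the following property. Put $\varepsilon_0=1/C_3$, $\lambda_0=\varrho^2$ and $\lambda_1=(1+C_3\varepsilon)\varrho^2$. There are numbers $F_0,F_1$ with $F_1\ge F_0+3\varepsilon$ such that, for $\lambda=\lambda_i$, with probability $1-o(1)$,*
$$\int fq^*=F_i+o(\varepsilon),\qquad \int p^2/q^*=O(1).$$

*Proof.* Let $Y_c=\int_{\{u\in c\}}e^Up$ if $c$ is good, and $Y_c=0$ otherwise. These variables are independent. By (7), (9) and the choice of $H$, a good cell has $Y_c\asymp\varrho^{d_0-2}$ if it is active, and $Y_c\asymp\varrho^{d_0}$ if it is not.

Let $Y=\sum_cY_c$. Its mean is $O(1)$ and is affine in $\lambda$, with slope $\asymp\varrho^{-2}$. Its variance is $O(\varrho^{d_0-2})$, which is $o(\varepsilon^2)$ by (5) and the choice of $d_0$.

When all cells are good,
$$\int fq^*=\frac Y{Y+y_0},\qquad y_0=\gamma\big(\mathbb R^{d_0}\setminus[0,\sigma]^{d_0}\big)\in[\tfrac12,1].$$
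The first claim follows from Chebyshev's inequality, for large $C_3$. For the second, (7) and (9) give
$$\int p^2/q^*=(Y+y_0)\int e^{-U}p\le2(Y+y_0).\qquad\blacksquare$$

The random dataset is thus admissible with probability $1-o(1)$, at both $\lambda_0$ and $\lambda_1$.

### D.3 Information Revealed by Evaluations

An evaluation at $(n,u,v)$ involves at most one cell $c$. The value and the gradient are functions of $X_{n,c}z$ and $X_{n,c}^\top z$, where $z=\psi(v/w)$. We give both vectors to the algorithm. When $j=0$, they determine derivatives of all orders.

Fix a cell and omit its index. After $t_n$ evaluations of datum $n$, at $z_1,\dots,z_{t_n}$, the algorithm knows $\langle B,X_n\rangle$ for every matrix $B$ in the space
$$\mathcal S_n=\Big\{\sum_{l\le t_n}\big(z_la_l^\top+b_lz_l^\top\big):a_l,b_l\in\mathbb R^K\Big\}.$$
Write $B^{\rm off}$ for the off-diagonal part of $B$. Say that position $I$ is *exposed* for datum $n$ if some $B\in\mathcal S_n$ has $|B_{II}|>K\|B^{\rm off}\|_F$.

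**Lemma 7.** *At most $4t_n$ positions are exposed for datum $n$.*

*Proof.* For each exposed $I$, choose a matrix in $\mathcal S_n$ whose $(I,I)$ entry is $1$ and whose off-diagonal part has Frobenius norm less than $1/K$. Let $B$ be the sum of these matrices with independent random signs. Then $\|B^{\rm off}\|_F<1$.

Each exposed $I$ has $|B_{II}|\ge1$ with probability at least $1/2$. For some choice of signs, this holds for at least half of the exposed positions. The principal submatrix on those positions is invertible. But every matrix in $\mathcal S_n$ has rank at most $2t_n$. ∎

Call a position *open* while it is exposed for at most $N/2$ data, and *closed* afterwards. After $t=\sum_nt_n$ evaluations in the cell, at most $8t/N$ positions are closed.

Just before answering an evaluation that closes $I$, we also tell the algorithm whether the cell has type $I$. If it does, we say that the cell is *found*. The *transcript* consists of the algorithm's random seed and all answers it receives. Let $Z_c$ be the indicator that $c$ is active, and let $\hat Z_c=\mathbb E[Z_c\mid\text{transcript}]$.

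**Lemma 8.** *If the algorithm always makes at most $Q$ evaluations, then, up to a negligible term,*
$$\sum_c\mathrm{Var}\,\hat Z_c=O\Big(\frac{\lambda Q}{KN}\Big).$$

*Proof.* Fix a cell. Write $\mathbb E_0$ for expectation given that it has type $0$.

*Step 1: an open position carries little information.* Consider a known functional $\sum_n\langle B_n,X_n\rangle$, with $B_n\in\mathcal S_n$. Put $b_n=(B_n)_{II}$, and let $\bar b$ be the average of the $b_n$. Type $I$ shifts the mean of the functional by $s\bar b$. Its variance is at least
$$\sum_n(b_n-\bar b)^2+K^2\sum_n\|B_n^{\rm off}\|_F^2 .$$
A datum for which $I$ is unexposed contributes at least $(b_n-\bar b)^2+b_n^2\ge\bar b^2/2$. While $I$ is open, the variance is therefore at least $N\bar b^2/4$.

At most $t$ of the $b_n$ are nonzero. So if $t\le N/2$, the variance is also at least $N^2\bar b^2/t-N\bar b^2\ge N^2\bar b^2/(2t)$.

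Let $\mathcal J_I$ be the supremum, over known functionals, of the squared shift divided by the variance. While $I$ is open, the two bounds give
$$\mathcal J_I\le\min\Big(\frac{4s^2}N,\frac{8s^2t}{N^2}\Big)\le\min\Big(\frac4{\log^2N},\frac{8t}{KN}\Big). \tag{10}$$

*Step 2: likelihood ratios.* Let $M_I$ be the likelihood ratio of type $I$ to type $0$, stopped just before $I$ closes or at the end of the run. For adaptive linear observations of a Gaussian vector, the conditional law of each answer is the same as if the observations had been fixed in advance. Each evaluation thus multiplies the ratio by $e^{\sqrt\Delta\,\xi-\Delta/2}$. Here $\Delta$ is the increment of $\mathcal J_I$, which is determined before the answer, and $\xi$ is conditionally standard normal under type $0$.

Let $M_I^*$ be the running maximum of the ratio. By (10) and Doob's inequality,
$$\mathbb E_0(M_I^*)^q\le4e^{2q^2/\log^2N}\qquad(q\ge2).$$
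Taking $q=\frac18\log^2N$ shows that $\mathbb E_0[(M_I^*)^2;\,M_I^*>2]$ is negligible. Martingale increments are orthogonal and $e^\Delta-1\le2\Delta$. With $t$ now the final number of evaluations in the cell, we obtain
$$\mathbb E_0(M_I-1)^2\le2\,\mathbb E_0\big[(M_I^*)^2\mathcal J_I\big]\le\frac{64\,\mathbb E_0t}{KN}+\text{negligible}. \tag{11}$$

*Step 3: the posterior of the type.* Let $\mathcal C_I$ be the event that $I$ closes. The cell is found with probability
$$\frac\lambda K\sum_I\mathbb E_0[M_I1_{\mathcal C_I}].$$
Put $M=K^{-1}\sum_IM_I(1-1_{\mathcal C_I})$. On transcripts where the cell is not found, the law of the transcript has density $1-\lambda+\lambda M$ with respect to its law under type $0$. On these transcripts,
$$\hat Z_c-\lambda=\frac{\lambda(1-\lambda)(M-1)}{1-\lambda+\lambda M}.$$
Using convexity and $x\le2+(x-1)^2$, we get
$$\mathrm{Var}\,\hat Z_c\le\frac\lambda K\sum_I\mathbb E_0[M_I1_{\mathcal C_I}]+\lambda^2\,\mathbb E_0(M-1)^2\le\frac{3\lambda}K\sum_I\mathbb E_0\big[1_{\mathcal C_I}+(M_I-1)^2\big].$$
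Now $\sum_I1_{\mathcal C_I}\le8t/N$ and $\mathbb E_0t\le\mathbb Et/(1-\lambda)$. Apply (11) and sum over the polynomially many cells. ∎

### D.4 Proof of Theorem 3

Suppose that an algorithm meets the guarantee with at most $Q/20$ evaluations in expectation on every admissible dataset. Stop it after $Q$ evaluations. It still succeeds with probability at least $0.7$ on admissible datasets.

Let $\mathcal A$ be the event that its output exceeds $(F_0+F_1)/2$. By Section D.2,
$$\Pr\nolimits_{\lambda_1}(\mathcal A)-\Pr\nolimits_{\lambda_0}(\mathcal A)\ge1/3 .$$

Given the query, each answer depends on one cell only. The cells are therefore conditionally independent given the transcript. The law of total variance then gives $\mathrm{Var}\sum_c\hat Z_c=\sum_c\mathrm{Var}\,\hat Z_c$.

Differentiating the product law of the $Z_c$, and using that $\mathcal A$ is determined by the transcript, we find
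$$\frac{d}{d\lambda}\Pr\nolimits_\lambda(\mathcal A)=\frac{\mathrm{Cov}\big(1_{\mathcal A},\sum_c\hat Z_c\big)}{\lambda(1-\lambda)}\le\frac1\lambda\Big(\sum_c\mathrm{Var}\,\hat Z_c\Big)^{1/2}.$$
Integrate from $\lambda_0$ to $\lambda_1$ and apply Lemma 8. This yields
$$\tfrac13\le O\Big(\varepsilon\sqrt{\varrho^2Q/(KN)}\Big)+o(1).$$
By the definitions of $r$ and $\sigma$,
$$Q\gtrsim\frac{KN\sigma^2}{r^2\varepsilon^2}\gtrsim K^{1-(2j+5)/\beta}\,\frac{C_P\,N^{1+1/\beta}}{\varepsilon^2\log^5N}.$$

If $j=0$, then $K=1$. This proves the case $\beta\le16$ and the last claim of the theorem. Otherwise $K\gtrsim d^{\,j}$, and
$$j\Big(1-\frac{2j+5}\beta\Big)\ge\frac j2-\frac54\ge\frac\beta8-2 .\qquad\blacksquare$$
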